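# Distance versus Incentives in Time-Varying Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Players in a strongly monotone game can track the Nash equilibrium at fast rates, measured in squared distance. When they share one utility function, the same rates bound their incentives to deviate. We ask what happens to these incentives when interests conflict, and answer the question for non-smooth games with exact gradient feedback. Even if the game never changes, the best dimension-free bound on the cumulative Nash gap over $T$ rounds is $\widetilde\Theta(T^{1/4})$. Moreover, distance and incentives cannot be optimized together: the optimal guarantees satisfy (distance error) $\times$ (Nash error)$^3=\widetilde\Theta(T)$. For time-varying games, we determine the minimax Nash error, up to logarithmic factors, under each of three standard non-stationarity measures. Our algorithms are decentralized and allow any number of players. Our lower bounds hold in two-player zero-sum games, against randomized centralized algorithms.

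## 1. Introduction

In a multi-player online game, several players repeatedly make decisions, and each suffers a loss that depends on all of them. There are two usual ways to compare their play with a Nash equilibrium. One measures how far the joint decision is from the equilibrium. The other measures how much a player could gain by deviating, which determines whether she has a reason to keep following the algorithm.

The first measure is well studied in *strongly monotone games* (Rosen, 1965). In a fixed game, gradient descent has cumulative squared distance $\mathcal O(\log T)$ (Bravo et al., 2018). For time-varying games without smoothness, Yan et al. (2023) improved a bound of Duvocelle et al. (2023) to $\widetilde{\mathcal O}(1+\min\{T^{1/3}P_T^{2/3},W_T\})$. Here $P_T$ is the path length of the equilibria and $W_T$ is the gradient variance. They also obtained these rates at the level of utilities, but only in *common interest games*. This restriction raises a question: *when interests conflict, can players track the equilibrium at a fast rate and also keep their incentives to deviate small?*

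We study the *Nash tracking error*, the cumulative gain available from the best unilateral deviation, and give a three-part answer.

*(i)* The fast rate does not survive. In a fixed game the minimax Nash error is $\widetilde\Theta(T^{1/4})$, against $\mathcal O(\log T)$ under common interest.

*(ii)* The two measures conflict. For $T^{1/4}\le B\le T^{1/3}$, the best distance error compatible with Nash error $\widetilde{\mathcal O}(B)$ is $\widetilde\Theta(T/B^3)$. In particular, a dimension-free logarithmic distance guarantee forces Nash error $\widetilde\Omega(T^{1/3})$.

*(iii)* For each non-stationarity measure of Yan et al. (2023), we find the minimax rate. Table 1 lists the results.

Table 1: Rates in non-smooth games. The middle column also bounds the Nash error in common interest games, and its third entry uses $P_T\le\sqrt{TV_T}$. The last column is the worst case over the dimension and the number of players.

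| Setup | Distance error (Yan et al., 2023) | Nash error (this paper) |
|---|---|---|
| Time-invariant | $\widetilde{\mathcal O}(1)$ | $\widetilde\Theta(T^{1/4})$ |
| Variance $W_T\le W$ | $\widetilde{\mathcal O}(1+W)$ | $\widetilde\Theta(T^{1/4}+W)$ |
| Variation $V_T\le V$ | $\widetilde{\mathcal O}(1+T^{2/3}V^{1/3})$ | $\widetilde\Theta(T^{1/4}+T^{8/11}V^{3/11})$ |
| Path length $P_T\le P$ | $\widetilde{\mathcal O}(1+T^{1/3}P^{2/3})$ | $\widetilde\Theta(\sqrt T+T^{2/3}P^{1/3})$ |

**Techniques.** Our players learn in short runs of dual averaging around a slowly moving anchor. The decisions in a run stay close to their own average, which has a small Nash gap. As a result, $n$ rounds of learning cost $\widetilde{\mathcal O}(n^{1/3})$, where a distance argument gives $\widetilde{\mathcal O}(\sqrt n)$. For the lower bound, the difficulty is that gradients are exact, so a tiny and almost free perturbation might reveal a great deal. We prevent this by placing kinks at many scales, so that the information gained in a round is proportional to its Nash gap.

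Section 2 states the problem. Section 3 gives the algorithms, Section 4 gives the lower bounds, and Section 5 concludes. Related work and all proofs are in the appendices.

## 2. Problem Setup

### 2.1. Time-Varying Strongly Monotone Games

There are $N$ players and $T\ge3$ rounds. In round $t$, player $i$ picks $x_{t,i}$ from a compact convex set $\mathcal X_i\subset\mathbb R^d$. She suffers the loss $u_{t,i}(\mathbf x_t)$ and observes $v_{t,i}(\mathbf x_t)=\nabla_{x_i}u_{t,i}(\mathbf x_t)$. Write $\mathcal X=\prod_i\mathcal X_i$ and $v_t=(v_{t,1},\dots,v_{t,N})$. The sequence of games is fixed before play.

**Assumption 1.** Each $v_t$ is continuous and $\|v_t(\cdot)\|\le G$.

**Assumption 2.** $\langle v_t(\mathbf x)-v_t(\mathbf y),\mathbf x-\mathbf y\rangle\ge\mu\|\mathbf x-\mathbf y\|^2$ for all $t,\mathbf x,\mathbf y$.

Both assumptions hold throughout, with $G$ and $\mu$ known. Replacing $u(\mathbf x)$ by $(\mu/G^2)u(G\mathbf x/\mu)$, we take $G=\mu=1$. Then $\mathcal X$ has diameter at most $2$. All hidden constants in our results are absolute.

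The unique equilibrium $\mathbf x_t^\star$ satisfies $\langle v_t(\mathbf x_t^\star),\mathbf x-\mathbf x_t^\star\rangle\ge0$ on $\mathcal X$. The distance tracking error is
$$\text{Dist-Err}=\sum_{t=1}^T\|\mathbf x_t-\mathbf x_t^\star\|^2.$$
An algorithm is *decentralized* if each player uses only her own feedback. A *centralized* algorithm sees all gradients and loss values at the points played.

### 2.2. Non-Stationarity Measures

We use the three measures of Yan et al. (2023), with $\bar v_T=\frac1T\sum_tv_t$:

- *Path length:* $P_T=\sum_{t\ge2}\|\mathbf x_t^\star-\mathbf x_{t-1}^\star\|$.
- *Gradient variation:* $V_T=\sum_{t\ge2}\sup_{\mathbf x}\|v_t(\mathbf x)-v_{t-1}(\mathbf x)\|^2$.
- *Gradient variance:* $W_T=\sum_t\sup_{\mathbf x}\|v_t(\mathbf x)-\bar v_T(\mathbf x)\|$.

Budgets $P,V,W$ for these quantities always lie in $(0,T]$.

### 2.3. Nash Tracking Error

Define
$$\mathrm{Gap}_t(\mathbf x)=\max_i\max_{z\in\mathcal X_i}\big[u_{t,i}(\mathbf x)-u_{t,i}(z;x_{-i})\big],\qquad \text{Nash-Err}=\sum_{t=1}^T\mathrm{Gap}_t(\mathbf x_t).$$
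This bounds every player's regret against her round-by-round best responses. In a common interest game, $\mathbf x_t^\star$ minimizes the shared loss $u_t$. There Nash-Err is at most the utility tracking error $\sum_t[u_t(\mathbf x_t)-u_t(\mathbf x_t^\star)]$ of Yan et al. (2023).

We control the Nash gap through the classical dual gap $\mathcal M_t(\mathbf x)=\max_{\mathbf y\in\mathcal X}\langle v_t(\mathbf y),\mathbf x-\mathbf y\rangle$. The following elementary comparison is proved in Appendix B.

**Proposition 1.** *For all $\mathbf x\in\mathcal X$, we have $\mathrm{Gap}_t(\mathbf x)\le\mathcal M_t(\mathbf x)\ln T+2/T$ and $\mathcal M_t(\mathbf x)\le\|\mathbf x-\mathbf x_t^\star\|$.*

## 3. Fast Rates for the Nash Tracking Error

Section 3.1 records what existing methods give. Section 3.2 introduces our learning routine, and Section 3.3 applies it to changing games.

### 3.1. Reviewing What Distance Bounds Give

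Proposition 1 bounds the gap by the *unsquared* distance. Combining it with the restart scheme of Besbes et al. (2015) gives the following baseline, proved in Appendix C.1.

**Proposition 2.** *If $P_T\le P$, then gradient descent restarted every $\min\{T,\lceil(T/P)^{2/3}\rceil\}$ rounds has $\text{Nash-Err}=\mathcal O((\sqrt T+T^{2/3}P^{1/3})\log T)$.*

In a fixed game one can do better by committing. After $n$ rounds, a suitable average has gap $\widetilde{\mathcal O}(1/n)$; see Yan et al. (2020) for the zero-sum case. Playing it from then on costs $\widetilde{\mathcal O}(\sqrt n+T/n)$ in total, which is $\widetilde{\mathcal O}(T^{1/3})$ for the best $n$. To go further, learning itself must become cheaper.

### 3.2. Probing Near an Anchor

Our players learn in *probes*, numbered $j=48,49,\dots$. Within a probe the regularization grows, which creates a negative term in the regret and holds the decisions together.

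> **Algorithm 1** Probe $j$ for the $i$-th player
>
> **Input:** anchor $c_{j,i}\in\mathcal X_i$ (arbitrary if $j=48$)
>
> **Initialize:** $m=j^2$, $\lambda=j/24$, $S=0$
>
> **for** $s=1,\dots,m$: play $\Pi_{\mathcal X_i}\big[c_{j,i}-\frac{S}{\lambda(m+s)}\big]$, then add the received gradient to $S$
>
> **Output:** next anchor $c_{j+1,i}=\Pi_{\mathcal X_i}\big[c_{j,i}-\frac{S}{3\lambda m}\big]$

Let $I_j$ be the set of rounds of probe $j$. After probe $J$, each player can compute her own part of
$$\widehat{\mathbf x}_J=\sum_{j=48}^Jj\sum_{t\in I_j}\mathbf x_t\Big/\sum_{j=48}^Jj^3 .$$

For the analysis, fix any reference operator $\bar v$ satisfying Assumptions 1 and 2. Put $\epsilon_t=\sup_{\mathbf x}\|v_t(\mathbf x)-\bar v(\mathbf x)\|$, and let
$$\phi_{\mathbf y}(\mathbf x)=\langle\bar v(\mathbf y),\mathbf x-\mathbf y\rangle+\tfrac14\|\mathbf x-\mathbf y\|^2,\qquad\Phi(\mathbf x)=\max_{\mathbf y\in\mathcal X}\phi_{\mathbf y}(\mathbf x).$$
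Each $\phi_{\mathbf y}$ is convex and $2$-Lipschitz on $\mathcal X$, and $0\le\Phi\le3$. Since $\epsilon r\le r^2/4+\epsilon^2$,
$$\mathcal M_t\le\Phi+\epsilon_t^2.\tag{3.1}$$

**Lemma 1.** *Let $E_j=\sum_{t\in I_j}\epsilon_t^2$ and $B_J=J+\sum_{j\le J}jE_j$. For every $J\ge48$,*
$$\max_{\mathbf y\in\mathcal X}\sum_{j\le J}j\sum_{t\in I_j}\phi_{\mathbf y}(\mathbf x_t)=\mathcal O(B_J),\qquad\Phi(\widehat{\mathbf x}_J)=\mathcal O(B_J/J^4),\qquad\sum_{j\le J}\sum_{t\in I_j}\Phi(\mathbf x_t)=\mathcal O(B_J).$$

In a fixed game, $n\asymp J^3$ rounds of probing thus reach accuracy $1/n$ at total cost $n^{1/3}$.

**Theorem 1.** *In a time-invariant game, let the players run probes $48,\dots,J$ consecutively and then play $\widehat{\mathbf x}_J$. This deterministic decentralized algorithm has*
$$\text{Nash-Err}=\mathcal O\big((J+T/J^3)\log T\big),\qquad\text{Dist-Err}=\mathcal O\big(\log J+T/J^3\big).$$

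Taking $J\asymp T^{1/4}$ gives Nash error $\widetilde{\mathcal O}(T^{1/4})$. Taking $J\asymp T^{1/3}$ gives logarithmic distance error and Nash error $\widetilde{\mathcal O}(T^{1/3})$. The proofs are in Appendices C.2 and C.3.

### 3.3. Spreading the Probes over Time

When the game changes, the probes should sample the whole horizon. In the *interleaved schedule*, epoch $j\ge48$ consists of $j$ slots of $j^2$ rounds each. One uniformly random slot is used for probe $j$. In the other slots the players play $\widehat{\mathbf x}_{j-1}$, where $\widehat{\mathbf x}_{47}$ is arbitrary. The slots are drawn from a seed shared before play.

**Theorem 2.** *Without knowing $T$ or $W_T$, the interleaved schedule has*
$$\mathbb E[\text{Nash-Err}]=\mathcal O\big(T^{1/4}\log T+W_T\log^2T\big).$$
*If $V_T\le V$, then restarting it every $\min\{T,\lceil(T/V)^{4/11}\rceil\}$ rounds gives*
$$\mathbb E[\text{Nash-Err}]=\mathcal O\big((T^{1/4}+T^{8/11}V^{3/11})\log^2T\big).$$

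The proof is in Appendix C.4.

## 4. Matching Lower Bounds

This section shows that the guarantees above are optimal up to logarithmic factors. The algorithm may be centralized and randomized, and may know $T$ and the budgets.

### 4.1. Trading Distance against Incentives

**Theorem 3 (Main Result).** *Suppose an algorithm has $\mathbb E[\text{Dist-Err}]\le A$ and $\mathbb E[\text{Nash-Err}]\le B$ over $T$ rounds in every time-invariant two-player zero-sum game. Then*
$$B=\Omega\big(T^{1/4}/\log^2T\big)\qquad\text{and}\qquad A\,B^3=\Omega\big(T/\log^9T\big).$$

Theorems 1 and 3 together determine the whole trade-off curve. We describe the hard game here, ignoring logarithms, and give the proof in Appendices D.1–D.3.

The game contains a chain of $K$ stages that must be uncovered in order. Until a constant fraction of them is uncovered, each round costs about $K^{-3}$ in both measures. Each stage is guarded by several pools of hidden coordinates, and passing it requires exhausting one pool. Pool $\ell$ has $K^24^\ell$ coordinates. A round exposes at most one of them, and only if its gap is at least about $K^{-2}4^{-\ell}$.

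A stage therefore costs about $1$, however slowly the players approach it. They must pay either $K$ in Nash error or $T/K^3$ in both errors.

**Remark 1.** The hard games have dimension polynomial in $T$. Some growth is necessary. In fixed dimension, a centralized cutting-plane method finds a point of dual gap $1/T$ in $\mathcal O(\log T)$ rounds (Nemirovski et al., 2010). ¶

### 4.2. Minimax Rates in Time-Varying Games

**Theorem 4.** *For every algorithm and each constraint below, some sequence of two-player zero-sum games meets the constraint and forces the stated expected Nash error:*

- *$W_T\le W$: $\ \Omega(T^{1/4}/\log^2T+W)$;*
- *$V_T\le V$: $\ \Omega((T^{1/4}+T^{8/11}V^{3/11})/\log^2T)$;*
- *$P_T\le P$: $\ \Omega(\sqrt T+T^{2/3}P^{1/3})$.*

The proof is in Appendix D.4.

**Remark 2.** The last rate is the one Duvocelle et al. (2023) proved for distance. It was improvable for distance, but it is optimal for incentives. It also shows that an almost motionless equilibrium, which costs $\sqrt T$, is harder than a fixed game, which costs $T^{1/4}$. ¶

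## 5. Conclusion and Future Directions

In non-smooth strongly monotone games, approaching the equilibrium and removing incentives to deviate are competing goals. We determined their trade-off in fixed games, and the minimax Nash error under three non-stationarity measures.

Our bounds match only up to logarithmic factors. Unlike the method of Yan et al. (2023), our algorithms need $\mu$, and the restarted ones need the budget $V$ or $P$. We do not know whether these inputs, or the shared seed in Theorem 2, can be removed.

## A. Related Work

**Time-varying games.** Zhang et al. (2022) bound the cumulative duality gap in bilinear games. Hadiji et al. (2024) bound the distance error for contractive algorithms and for periodic problems. Vyas & Bullins (2026) obtain logarithmic bounds in strongly convex-concave games when the deviation is a fixed comparator. Their results for the best-response gap assume separability or smoothness.

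**Gaps of the points played.** Under smoothness, Golowich et al. (2020) separate last iterates from averages for a class of algorithms. Cai & Zheng (2023) obtain an $\mathcal O(1/t)$ last-iterate gap, with a constant that depends on the smoothness. Without smoothness, Yan et al. (2020) reach duality gap $\mathcal O(1/T)$ in strongly convex-concave problems, but only at the output point. Fiegel et al. (2026) show that exploration slows last-iterate convergence under bandit feedback. The conflict in Theorem 3 arises with noiseless gradients.

**Borrowed ideas.** A probe is dual averaging (Nesterov, 2009), used like an inexact proximal step (Rockafellar, 1976). Our hard games use the max-of-coordinates device of Nemirovski & Yudin (1983), the chain structure of Nesterov (2004), and a random embedding in the spirit of Carmon et al. (2020). Arjevani et al. (2023) slow progress along a chain by oracle noise. Our pools play that role for an exact oracle.

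## B. Proof of Proposition 1

Fix $i$ and $z\in\mathcal X_i$, and let $\mathbf y_s=(x_i+s(z-x_i);x_{-i})$. Then
$$u_{t,i}(\mathbf x)-u_{t,i}(z;x_{-i})=\int_0^1\langle v_{t,i}(\mathbf y_s),x_i-z\rangle\,ds.$$
The integrand is at most $2$. It also equals $\langle v_t(\mathbf y_s),\mathbf x-\mathbf y_s\rangle/s\le\mathcal M_t(\mathbf x)/s$. Splitting the integral at $s=1/T$ proves the first claim.

Monotonicity gives $\langle v_t(\mathbf y),\mathbf x_t^\star-\mathbf y\rangle\le\langle v_t(\mathbf x_t^\star),\mathbf x_t^\star-\mathbf y\rangle\le0$. Hence $\langle v_t(\mathbf y),\mathbf x-\mathbf y\rangle\le\|\mathbf x-\mathbf x_t^\star\|$. ∎

## C. Analysis for Section 3

### C.1. Proof of Proposition 2

Let $H$ be the restart period. Number the rounds of a period by $s=1,2,\dots$ and use step size $\eta_s=1/(s+1)$. The distances $e_s=\|\mathbf x_s-\mathbf x_s^\star\|$ satisfy
$$e_{s+1}\le h_s(e_s)+\|\mathbf x_{s+1}^\star-\mathbf x_s^\star\|,\qquad h_s(e)=\sqrt{(1-2\eta_s)e^2+\eta_s^2}.$$
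The map $h_s$ is nondecreasing and $1$-Lipschitz, and $h_s(2/\sqrt s)\le2/\sqrt{s+1}$. By induction, $e_s$ is at most $2/\sqrt s$ plus the path length so far in the period. The sum of all distances is therefore $\mathcal O(T/\sqrt H+HP)$. Now apply Proposition 1. ∎

### C.2. Proof of Lemma 1

**One probe.** Let $\mathbf x_1,\dots,\mathbf x_m$ be the joint decisions of probe $j$, and let $\mathbf g_1,\dots,\mathbf g_m$ be the gradients. Write $\mathbf c$ and $\mathbf c^+=\mathbf x_{m+1}$ for the old and new anchors. Set $\alpha_s=\lambda(m+s)$ for $s\le m$, and $\alpha_{m+1}=3\lambda m$. Because $\mathcal X$ is a product, $\mathbf x_s$ minimizes
$$\Psi_s(\mathbf x)=\sum_{r<s}\langle\mathbf g_r,\mathbf x\rangle+\frac{\alpha_s}2\|\mathbf x-\mathbf c\|^2$$
over $\mathcal X$. Strong convexity and $\|\mathbf g_s\|\le1$ give
$$\Psi_{s+1}(\mathbf x_{s+1})\ge\Psi_s(\mathbf x_s)+\langle\mathbf g_s,\mathbf x_s\rangle-\frac1{2\alpha_s}+\frac{\alpha_{s+1}-\alpha_s}2\|\mathbf x_{s+1}-\mathbf c\|^2 .$$
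Sum over $s$, and use $\mathbf x_1=\mathbf c$ and $\Psi_{m+1}(\mathbf y)\ge\Psi_{m+1}(\mathbf c^+)+\frac{3\lambda m}2\|\mathbf y-\mathbf c^+\|^2$. With
$$Q_j=\sum_{s\le m}\|\mathbf x_s-\mathbf c\|^2+m\|\mathbf c^+-\mathbf c\|^2,$$
we obtain, for all $\mathbf y\in\mathcal X$,
$$\sum_s\langle\mathbf g_s,\mathbf x_s-\mathbf y\rangle+\frac\lambda2Q_j\le\frac{3\lambda m}2\big(\|\mathbf y-\mathbf c\|^2-\|\mathbf y-\mathbf c^+\|^2\big)+\frac1{2\lambda}.$$
Strong monotonicity of $\bar v$ gives
$$\langle\mathbf g_s,\mathbf x_s-\mathbf y\rangle\ge\phi_{\mathbf y}(\mathbf x_s)+\tfrac12\|\mathbf x_s-\mathbf y\|^2-\epsilon_s^2\ge\phi_{\mathbf y}(\mathbf x_s)+\tfrac14\|\mathbf y-\mathbf c\|^2-\tfrac12\|\mathbf x_s-\mathbf c\|^2-\epsilon_s^2 .$$
Since $\lambda\ge2$, it follows that
$$\sum_s\phi_{\mathbf y}(\mathbf x_s)+\frac m4\|\mathbf y-\mathbf c\|^2+\frac\lambda4Q_j\le\frac{3\lambda m}2\big(\|\mathbf y-\mathbf c\|^2-\|\mathbf y-\mathbf c^+\|^2\big)+\frac1{2\lambda}+E_j.\tag{C.1}$$

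**Summing the probes.** Multiply (C.1) by $j$ and collect the anchor terms on the right. The coefficient of $\|\mathbf y-\mathbf c\|^2$ is $(j^4-4j^3)/16\le(j-1)^4/16$. The coefficient of $\|\mathbf y-\mathbf c^+\|^2$ is $-j^4/16$. Telescoping yields
$$\sum_{j\le J}j\sum_{t\in I_j}\phi_{\mathbf y}(\mathbf x_t)+\frac1{96}\sum_{j\le J}j^2Q_j\le\frac{47^4}4+12J+\sum_{j\le J}jE_j=\mathcal O(B_J).$$
This is the first claim. Jensen's inequality and $\sum_{j=48}^Jj^3\ge J^4/48$ give the second. For $\mathbf y=\widehat{\mathbf x}_J$, Jensen's inequality makes the first sum nonnegative, so $\sum_jj^2Q_j=\mathcal O(B_J)$.

**Cost of a probe.** Let $\bar{\mathbf x}$ be the mean decision of probe $j$. By (C.1), for every $\mathbf y$,
$$m\phi_{\mathbf y}(\bar{\mathbf x})\le3\lambda m\|\mathbf y-\mathbf c\|\,\|\mathbf c^+-\mathbf c\|-\frac m4\|\mathbf y-\mathbf c\|^2+1+E_j\le9\lambda^2Q_j+1+E_j .$$
The function $\Phi$ is $2$-Lipschitz and $\sum_s\|\mathbf x_s-\bar{\mathbf x}\|^2\le Q_j$. Therefore
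$$\sum_s\Phi(\mathbf x_s)\le m\Phi(\bar{\mathbf x})+2\sqrt{mQ_j}\le2j^2Q_j+2+E_j .$$
Summing over $j$ proves the third claim. ∎

### C.3. Proof of Theorem 1

Take $\bar v$ to be the operator of the game, so that $B_J=J$. If the horizon ends during the probes, extend it, which only increases both errors. Lemma 1 gives $\sum_t\Phi(\mathbf x_t)=\mathcal O(J+T/J^3)$. The Nash bound follows from (3.1) and Proposition 1.

For the distance, note that $\phi_{\mathbf x^\star}(\mathbf x)\ge\frac14\|\mathbf x-\mathbf x^\star\|^2$. Each round at $\widehat{\mathbf x}_J$ thus contributes $\mathcal O(J^{-3})$. For every $J'\le J$, the first claim of Lemma 1 shows that the probes with index in $(J'/2,J']$ contribute $\mathcal O(1)$ in total. All probes are covered by $\mathcal O(\log J)$ such ranges. ∎

### C.4. Proof of Theorem 2

Run the schedule for $H$ rounds, and complete the last epoch $J=\mathcal O(H^{1/4})$ with extra rounds in which $v_t=\bar v$. The games do not depend on the seed, so $\mathbb E[jE_j]$ is the sum of $\epsilon_t^2$ over epoch $j$.

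By Lemma 1, the probes contribute $\mathcal O(B_J)$ to $\sum_t\Phi(\mathbf x_t)$. The other rounds of epoch $j>48$ contribute $\mathcal O(B_{j-1}/j)$, and those of epoch $48$ contribute $\mathcal O(1)$. With (3.1),
$$\mathbb E\sum_{t\le H}\mathcal M_t(\mathbf x_t)=\mathcal O\Big(H^{1/4}+\log T\sum_{t\le H}\epsilon_t^2\Big).$$

For the variance bound, take $H=T$ and $\bar v=\bar v_T$. Since $\epsilon_t\le2$, we have $\sum_t\epsilon_t^2\le2W_T$.

For the variation bound, let $\bar v$ be the first operator of each restart period. By Cauchy–Schwarz, $\epsilon_t^2$ is at most $H$ times the variation within that period. The total is $\mathcal O(TH^{-3/4}+H^2V\log T)$, and we substitute the stated period for $H$. Proposition 1 completes both cases. ∎

## D. Analysis for Section 4

In this appendix $z=(x,y)$, where $x$ minimizes $u_t$ and $y$ maximizes it. The duality gap
$$\mathrm{DG}_t(z)=\max_{y'}u_t(x,y')-\min_{x'}u_t(x',y)$$
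is at most $2\,\mathrm{Gap}_t(z)$. Strong convexity and concavity give $\mathrm{DG}_t(z)\ge\frac12\|z-z_t^\star\|^2$. This implies the following stability property.

**(S)** Changing a $1$-strongly convex-concave $u_t$ into another such function, uniformly by at most $\varepsilon$, changes $\mathrm{DG}_t$ by at most $2\varepsilon$. It moves the equilibrium by at most $2\sqrt\varepsilon$.

### D.1. Hiding Coordinates

A *template* is a sequence of games $u_t=F_t+\frac12\|x\|^2-\frac12\|y\|^2$ on a product $\mathcal Z$ of two unit balls, together with a number $\tau>0$ and a disclosure rule. The $n$ coordinates of $z$ are called *labels*. Each $F_t$ is convex-concave and $L$-Lipschitz on $\mathbb R^n$.

A *play* is a sequence of points $z_t\in\mathcal Z$ with $z_t$ supported on the set $R_t$ of disclosed labels. The set $R_1$ is fixed, and the rule computes $R_{t+1}\supseteq R_t$ from $z_1,\dots,z_t$. The template is *valid* if, for every play and every $t$, the restriction of $F_t$ to the cube $\{z:\|z-z_t\|_\infty\le\tau\}$ does not depend on the coordinates outside $R_{t+1}$.

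To embed a template, fix $0<\delta\le\tau/3$ and $d\ge n+2Tn/\delta^2$. Convolve every $F_t$ with one smooth probability density supported in $[-\delta,\delta]^n$, obtaining $\widetilde F_t$. Give each player's labels distinct, uniformly random positions in $[d]$. The embedded game is played on two unit balls of $\mathbb R^d$. Its utility is $\widetilde F_t$ of the entries at the label positions, plus $\frac12\|x\|^2-\frac12\|y\|^2$.

**Lemma 2.** *Run any algorithm on the embedding of a valid template. With probability at least $1/2$, there is a play $(z_t)$ such that every decision agrees with the corresponding $z_t$ up to $\delta$ at every label position.*

*Proof.* Consider the following simulation. In round $t$, let $z_t$ consist of the algorithm's entries at the positions of $R_t$, with zeros elsewhere, and compute $R_{t+1}$. Evaluate $\widetilde F_t$ and its gradient with all labels outside $R_{t+1}$ set to zero, and discard the gradient entries outside $R_{t+1}$. Answer with these, adding the exact quadratic terms.

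The simulation looks up a position only when its label is disclosed. So, given its history, the remaining positions are uniform among the unused ones. A vector in a unit ball has at most $\delta^{-2}$ entries larger than $\delta$ in magnitude. By a union bound, the probability that an undisclosed label ever lies on such an entry is at most $Tn\delta^{-2}/(d-n)\le1/2$.

Suppose this never happens. By validity, $\widetilde F_t$ is independent of the coordinates outside $R_{t+1}$ within sup-distance $2\delta$ of $z_t$. The simulated answers are then the true ones, and by induction the two runs coincide. ∎

**Transferring bounds.** Entries outside the label positions only increase the duality gap and the distance to equilibrium. Also, $|\widetilde F_t-F_t|\le L\sqrt n\,\delta$. By (S), lower bounds on these two quantities for all plays hold for the algorithm with probability at least $1/2$, up to errors that vanish polynomially with $\delta$. We always take $\delta$ small enough to lose only a constant factor.

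The embedded games are continuously differentiable and $1$-strongly monotone, with $G\le L+2$. Normalizing divides both errors by $(L+2)^2$ and does not increase $V_T$ or $P_T$. Averaging over the positions then gives a fixed hard instance.

### D.2. The Chain Game

**Parameters.** For an integer $\Lambda\ge4$, set
$$K=4^\Lambda,\qquad\kappa=\frac1{2K^2\Lambda},\qquad\rho=\frac\kappa K,\qquad\sigma=\sqrt{128\rho},\qquad\varepsilon=\frac\rho{512\Lambda}.$$
Then $4\kappa\le\sigma$, $\ 8\kappa^2K\le\rho$ and $2\sigma+4\kappa K\le\frac12$. Split time into $\lfloor T/H\rfloor$ *windows* of length $H\le T$, followed by any leftover rounds.

**Labels.** Window $b$ has a chain of *stages* $(b,k)$ with $k\in[K]$. The stages are the $x$-labels. Each stage has *pools* $\ell=0,\dots,\Lambda-1$. Pool $\ell$ contains $K^24^\ell$ *atoms* $\alpha$, each of size $s_\alpha=2^{-\ell}$. The atoms are the $y$-labels. Within one stage, $\sum_\alpha s_\alpha^2=1/(2\kappa)$.

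**Utility.** For nonnegative weights $w$ on the atoms, let $a_{bk}(w)=\sum_{\alpha\in(b,k)}s_\alpha w_\alpha$ be the *load* of a stage. Let $m_{bk\ell}(w)$ be the total weight in a pool, so that $m_{bk\ell}\le2^\ell a_{bk}$. Define
$$\mathcal W=\Big\{w\ge0:\ \|a(w)\|_1\le1,\ \ \sum_{b,k}m_{bk\ell}(w)^2\le1\text{ for all }\ell\Big\},\qquad X(w)_{bk}=\beta_k\sum_{k'\ge k}a_{bk'}(w),$$
where $\beta_1=\sigma$ and $\beta_k=4\kappa$ for $k\ge2$.

Rank the atoms $1,2,\dots$ by increasing $b$, then increasing $k$, then *decreasing* $\ell$, with ties broken in a fixed way. Put $o_\alpha=3K\tau s_\alpha\operatorname{rank}(\alpha)$, and define
$$f^0(w;z)=\|x-X(w)\|_\infty+\langle w,y\rangle,\qquad f(w;z)=\max\{\tau,\|x-X(w)\|_\infty\}+\langle w,y+o\rangle .$$
Choose $\tau$ so small that $|f(w;z')-f^0(w;z)|\le\varepsilon$ whenever $w\in\mathcal W$ and $\|z'-z\|_\infty\le\tau$. The game is
$$u_t(z)=F(z)+\tfrac12\|x-q_t\|^2-\tfrac12\|y\|^2,\qquad F(z)=\min_{w\in\mathcal W}f(w;z).$$
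In window $b$ we set $q_t=\theta_t\sigma e_{b1}$, where $\theta_t\in[0,1]$ and $e_{b1}$ is a coordinate vector. In leftover rounds $q_t=0$. Define $F^0$, $u_t^0$ and $\mathrm{DG}_t^0$ in the same way from $f^0$.

The function $f$ is jointly convex in $(w,x)$ and affine in $y$, and $\mathcal W$ is compact and convex. Hence $F$ is convex-concave. Since $\|w\|^2\le\Lambda$ on $\mathcal W$, the game has the template form with $L\le2+\sqrt\Lambda$.

The next lemma shows that concentrating the load forces a large gap.

**Lemma 3.** *Let $t$ lie in window $b$, let $z\in\mathcal Z$, and let $w\in\mathcal W$ satisfy $f^0(w;z)\le F^0(z)+\eta$. Then $\|x-X(w)\|_\infty\le2\,\mathrm{DG}_t^0(z)+2\eta$, and*
$$\kappa\|a(w)\|^2+\tfrac12\|X(w)-q_t\|^2\le4\,\mathrm{DG}_t^0(z)+2\rho+3\eta .$$

*Proof.* Write $a=a(w)$, $\Delta=\|x-X(w)\|_\infty$ and $e=\frac12\|X(w)-q_t\|^2$. We have $\|X(w)\|_1+\|q_t\|_1\le2\sigma+4\kappa K\le\frac12$. So $X(w)$ is a feasible decision, and convexity gives $\frac12\|x-q_t\|^2\ge e-\Delta/2$. Hence
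$$\mathrm{DG}_t^0(z)\ge u_t^0(x,y)-u_t^0(X(w),y)\ge\Delta/2-\eta,$$
which is the first claim.

Next put $y'_\alpha=2\kappa s_\alpha a_{b'k}$ for each atom $\alpha$ of each stage $(b',k)$. Then $\|y'\|^2=2\kappa\|a\|^2\le1$. Take any $w'\in\mathcal W$, with load $a'$. Loads are successive differences of $X_{b'k}/\beta_k$, and $\beta_k\ge4\kappa$. Therefore $2\kappa\|a-a'\|_\infty\le\|X(w)-X(w')\|_\infty$. Using $\|a\|_1\le1$,
$$\langle w',y'\rangle=2\kappa\langle a,a'\rangle\ge2\kappa\|a\|^2-\|X(w)-X(w')\|_\infty .$$
By the triangle inequality, $F^0(x,y')\ge2\kappa\|a\|^2-\Delta$. Thus
$$u_t^0(x,y')\ge\kappa\|a\|^2+e-\tfrac32\Delta .$$

Finally put $w^\circ_\alpha=2\kappa s_\alpha\theta_t/K$ on chain $b$, and zero elsewhere. Each stage of that chain has load $\theta_t/K$. Since $\sum_km_{bk\ell}^2\le4^\ell/K\le1$, we have $w^\circ\in\mathcal W$. Moreover $\|w^\circ\|^2\le2\rho$ and $X(w^\circ)_{b1}=\theta_t\sigma$. Hence
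$$u_t^0(X(w^\circ),y)\le\langle w^\circ,y\rangle-\tfrac12\|y\|^2+8\kappa^2K\le2\rho .$$
The last two displays give $\mathrm{DG}_t^0(z)\ge\kappa\|a\|^2+e-\frac32\Delta-2\rho$. Substituting the bound on $\Delta$ finishes the proof. ∎

For a play, set $\mathcal E_t=4\,\mathrm{DG}_t(z_t)+4\rho$. Suppose $w$ minimizes $f(\cdot;z)$ for some $z$ in the cube around $z_t$. Then Lemma 3 applies at $z_t$ with $\eta=2\varepsilon$. By (S) and $14\varepsilon\le2\rho$,
$$\kappa\|a(w)\|^2+\tfrac12\|X(w)-q_t\|^2\le\mathcal E_t.\tag{D.1}$$

**Disclosure rule.** When window $b$ starts, the disclosed labels are those of all earlier chains and the $x$-label $(b,1)$. The current stage is $k=1$. In round $t$:

1. Let $\ell_t$ be the largest $\ell\in\{0,\dots,\Lambda-1\}$ with $\kappa4^{-\ell}\ge\mathcal E_t$, or $0$ if there is none.
2. In each pool $\ell\ge\ell_t$ of the current stage, disclose the undisclosed atom of least rank. Call these atoms *fresh*.
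3. If some pool is now fully disclosed, the stage is *cleared*. Disclose all its atoms and the $x$-label $(b,k+1)$, and move to the next stage.
4. Once $K/64$ stages are cleared, the window is *solved*, and its whole chain is disclosed.

A round of a window is *active* if the window was not yet solved when the round began. After the last window, all labels are disclosed.

**Lemma 4.** *The template is valid. In an active round of window $b$, every minimizer of $f(\cdot;z_t)$ loads at most $K/64$ stages of chain $b$.*

*Proof.* Let $t$ lie in window $b$. Fix $z$ in the cube around $z_t$, and a minimizer $w$ of $f(\cdot;z)$. Coordinates of $z$ outside $R_t$ have magnitude at most $\tau$. So for an atom $\alpha\notin R_t$, the price per unit of load, $(y_\alpha+o_\alpha)/s_\alpha$, is within $K\tau$ of $3K\tau\operatorname{rank}(\alpha)$. These prices are positive and strictly increasing in rank.

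We show that $w$ is supported on $R_t$ and the fresh atoms. In each remaining case we find a strictly better point of $\mathcal W$.

*Case 1: $w$ loads a later chain.* Delete all such load. The affected coordinates of $X(w)$ become zero, and $x$ has magnitude at most $\tau$ there. So the first term of $f$ does not increase, while the second strictly decreases. This is the only case in a round that is not active.

*Case 2: $w$ loads stages of chain $b$ after the current one.* Move all that load to an undisclosed atom in pool $0$ of the current stage. This is feasible, because the constraint for $\ell=0$ follows from $\|a\|_1\le1$. In chain $b$, the vector $X(w)$ is unchanged up to the current stage and becomes zero afterwards. Again the first term does not increase, and the price strictly falls.

*Case 3: $w$ loads an undisclosed atom of the current stage that is not fresh.* Let $\ell$ be its pool. If $\ell\ge\ell_t$, move its load to the fresh atom of the same pool. If $\ell<\ell_t$, move its load to the fresh atom of pool $\ell_t$. The latter move is feasible: here $\ell_t>0$, so (D.1) gives $\|a\|^2\le4^{-\ell_t}$, which implies the constraint for $\ell_t$. In both moves $a$ and $X$ are unchanged, and the price strictly falls.

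Thus, on the cube, the minimum defining $F$ may be restricted to weights with this support. For such weights, $X(w)$ vanishes at the undisclosed $x$-labels. Because of the maximum with $\tau$, the function $f(w;\cdot)$ then ignores all coordinates outside $R_{t+1}$. The vector $q_t$ is supported on $R_t$, so the template is valid. The second claim follows from Case 2. ∎

**Lemma 5.** *Every play has the following properties.*

*(a) In an active round with $\theta_t\ge\frac12$, we have $\mathrm{DG}_t(z_t)\ge\rho$.*

*(b) In a solved window, the active rounds satisfy $\sum_t\mathcal E_t\ge K^4\rho/256$.*

*(c) In an active round with $\theta_t=1$, we have $\|z_t-z_t^\star\|^2\ge\rho/(128\Lambda)$.*

*Proof.* (a) Let $S$ be the total load on chain $b$ of a minimizer at $z_t$. By Lemma 4, Cauchy–Schwarz and (D.1),
$$\mathcal E_t\ge64\rho S^2+64\rho(\theta_t-S)^2\ge32\rho\theta_t^2\ge8\rho .$$

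(b) We always have $\mathcal E_t\ge\kappa4^{-\ell_t-1}$. This follows from the choice of $\ell_t$ if $\ell_t<\Lambda-1$, and from $\mathcal E_t\ge\rho$ otherwise. Exhausting pool $\ell$ takes $K^24^\ell$ rounds with $\ell_t\le\ell$. Each cleared stage therefore contributes at least $K^2\kappa/4=K^3\rho/4$. There are $K/64$ such stages.

(c) Apply Lemma 3 with $\eta=0$ at the equilibrium $(x^0,y^0)$ of $u_t^0$. We get $x^0=X(w)$ and $\|a(w)\|^2\le2/K$. The total load $S$ of chain $b$ satisfies $64\rho(1-S)^2\le2\rho$, so $S\ge\frac34$. By Cauchy–Schwarz, the first $K/32$ stages carry load at most $\frac14$. Hence $x^0_{bk}\ge2\kappa$ for $K/64<k\le K/32$.

These labels are undisclosed. The squared distance from $z_t$ to $(x^0,y^0)$ is therefore at least $K\kappa^2/16=\rho/(32\Lambda)$. By (S) and the choice of $\varepsilon$, passing to $z_t^\star$ at most halves this lower bound on the distance. ∎

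### D.3. Proof of Theorem 3

Take $H=T$ and $\theta_t\equiv1$, so the game is time-invariant. By Lemma 5, every play falls into one of two cases.

- If the window is not solved, then $\sum_t\mathrm{DG}_t(z_t)\ge T\rho$ and $\sum_t\|z_t-z^\star\|^2\ge T\rho/(128\Lambda)$.
- If it is solved, then $\mathcal E_t\le8\,\mathrm{DG}_t(z_t)$ in active rounds, so $\sum_t\mathrm{DG}_t(z_t)\ge K^4\rho/2048$.

Transfer these bounds as in Appendix D.1, which loses a factor $\mathcal O(\Lambda)$. Taking expectations and using $\rho=1/(2K^3\Lambda)$, we get an absolute constant $c_0>0$ such that, for every $\Lambda\ge4$,
$$B\ge\frac{c_0}{\Lambda^2}\min\Big\{K,\frac T{K^3}\Big\}\qquad\text{and}\qquad\frac{AK^3\Lambda^3}T+\frac{B\Lambda^2}K\ge c_0 .$$
Choosing $K\asymp T^{1/4}$ proves the first claim, and in particular $B=\Omega(1)$.

For the second claim we may assume $B\le2T$, since $\mathrm{Gap}_t\le2$. Choose $K\asymp B\log^2T$, with a constant large enough that $B\Lambda^2/K\le c_0/2$. Then
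$$A\ge\frac{c_0T}{2K^3\Lambda^3}=\Omega\Big(\frac{T}{B^3\log^9T}\Big).$$
All of $n$, $1/\tau$ and $1/\delta$ can be taken polynomial in $T$, and hence so can $d$. ∎

### D.4. Proof of Theorem 4

A time-invariant game meets every budget, so the $T^{1/4}$ terms follow from Theorem 3.

**Gradient variance.** On $[-\frac14,\frac14]^2$, let $u_t=\frac12(x-\zeta_t)^2-\frac12y^2$. The $\zeta_t$ are independent and uniform on $\{\pm\frac14\}$ for $t\le\lfloor W\rfloor$, and zero afterwards. Then $W_T\le2\sum_t|\zeta_t|\le W$. Each of the first $\lfloor W\rfloor$ rounds has expected gap at least $1/32$.

**Gradient variation.** Let $H$ be the least multiple of $4$ with $H\ge(T/V)^{4/11}$. If $H>T$, then $T^{8/11}V^{3/11}=\mathcal O(T^{1/4})$ and we are done. Otherwise use the chain game with the least $\Lambda\ge4$ such that $K^4\ge2048H$. In the $s$-th round of each window, set $\theta_t=2\min\{s,H-s\}/H$.

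Only an affine term of the utility changes over time, and convolution preserves its gradient. Therefore
$$V_T=\sum_t\|q_t-q_{t-1}\|^2\le\frac{4\sigma^2T}{H^2}\le\frac{64T}{K^3H^2}\le TH^{-11/4}\le V .$$
An unsolved window has at least $H/2$ rounds with $\theta_t\ge\frac12$. By Lemma 5(a), its total duality gap is at least $H\rho/2$. In a solved window, Lemma 5(b) gives
$$4\sum_t\mathrm{DG}_t(z_t)\ge K^4\rho/256-4H\rho\ge4H\rho.$$
Every play thus has total duality gap at least $T\rho/4$. After the transfer, this is $\Omega(TH^{-3/4}/\log^2T)=\Omega(T^{8/11}V^{3/11}/\log^2T)$.

**Path length.** Use windows of length $H=\min\{T,\lceil(2T/P)^{2/3}\rceil\}$, the last possibly shorter. Each window has its own $2H$ $x$-labels, and each round $t$ has its own $y$-label, with coordinate $y^{(t)}$. Let $\xi\in\mathbb R^{2H}$ be the part of $x$ belonging to the current window. For $\tau\le1/(2H)$, define
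$$F_t(z)=\max_i(\xi_i-3\tau i)+\min_{w\in[0,1]}\Big\{\Big\|\Big(\xi+\frac{1-2w}{2H}\mathbf 1\Big)_+\Big\|+w\,(y^{(t)}-2\tau)\Big\}.$$
This function is convex-concave and $3$-Lipschitz. Start from $R_1=\emptyset$. In the $s$-th round of a window, disclose that round's $y$-label and the label of $\xi_s$.

On the cube around $z_t$, the maximum is attained at some $i\le s$. Also $y^{(t)}-2\tau<0$, so $w=1$ is optimal. The norm then ignores the undisclosed entries, which are at most $1/(2H)$. Hence the template is valid.

Consider the same utilities with $\tau=0$. The point with $\xi=-\mathbf 1/(2H)$ and all other coordinates zero minimizes $\max_i\xi_i+\frac12\|x\|^2$. The norm term vanishes there for every $w$. So this point, together with $y=0$, is the equilibrium, and the value of the game is $-1/(4H)$. The equilibrium moves by $H^{-1/2}$ between windows, so the path length is at most $P/2$.

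In any play, at least $H$ entries of $\xi$ are zero. With $h=1/(2\sqrt H)$, the norm term is therefore at least $h(1-2w)_+$. Let $y'$ equal $h$ on the label of round $t$ and zero elsewhere. Then
$$u_t(x,y')\ge-\frac1{4H}+\frac h2-\frac{h^2}2\ge-\frac1{4H}+\frac h4 .$$
Since $\min_{x'}u_t(x',y)$ is at most the value, $\mathrm{DG}_t(z_t)\ge1/(8\sqrt H)$.

By (S), small enough $\tau$ and $\delta$ keep $P_T\le P$ and preserve this gap up to a constant factor. The transfer gives expected Nash error $\Omega(T/\sqrt H)=\Omega(\sqrt T+T^{2/3}P^{1/3})$. ∎
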